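\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H)}$}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname{Res}}

\title[Exact reduction of Herglotz problems with time delay]{Semilinear higher-order Herglotz problems\\ with time delay: a sharp criterion\\ for finite-dimensional reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Herglotz problems of order $n$ with constant friction. The Lagrangian consists of a quadratic kinetic term, a constant, nondegenerate and diagonalizable coupling of $k$th derivatives with longest delay $\tau$, and a nonlinear term with bounded Hessian, of order $r$ and with delay $\sigma\le\tau$, where $k,r<n$. Suppose that $r+(n-k)\sigma/\tau<n-\frac12$. We prove that the extremals growing more slowly than a suitable, arbitrarily large, exponential rate are exactly the trajectories of a finite-dimensional ordinary differential equation. In the autonomous case this is a contact Hamiltonian system. Neither the delays, the nonlinearity nor the extremals need be small. The inequality is sharp: whenever it fails, there is a smooth time-dependent quadratic problem in $\R^4$ whose bounded extremals form an infinite-dimensional space.
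\end{abstract}

\maketitle

\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the solution of a differential equation $\dot z=L(t,x,\dot x,z)$, and its final value $z(b)$ is to be extremized. A Lagrangian of the form $L=\ell-\gamma z$ describes motion with friction coefficient $\gamma$. For a regular Lagrangian, the extremals are the trajectories of a contact Hamiltonian system on a phase space of finite dimension.

Santos, Martins and Torres \cite{SMT} extended the principle to higher-order Lagrangians with a time delay $\tau$. Their tool is Guinn's reduction to a non-delayed problem \cite{Guinn}, which introduces one copy of the state for each time interval of length $\tau$. The dimension of the reduced problem therefore tends to infinity with the horizon. The Euler--Lagrange equation does not supply a phase space either: it contains both delayed and advanced arguments, and its initial value problem is in general ill posed. This raises a basic question. Is a delayed Herglotz system a mechanical system with finitely many degrees of freedom, whose number does not depend on the horizon?

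For purely retarded equations much is known. Compact invariant sets have finite dimension \cite{MP}, and global invariant manifolds exist when the delay is small or a gap condition is satisfied \cite{Anikushin,BuzaHaller,Chicone}. These results rely on a forward semiflow. For advanced--delayed equations with delays of arbitrary size, the reductions known to us are local. They hold near an equilibrium \cite{HVL1,IK}, or near a periodic solution whose Floquet spectrum is assumed to be discrete \cite{HVL2}. A Hamiltonian formalism in which the delay remains in the equations is developed in \cite{DKM2}. The closest work is that of Bakker and Scheel \cite{BS} on Lagrangians with a convolution term. They construct a symplectic manifold of small-amplitude extremals, and they point out that the construction of such a manifold in general is an open question.

We obtain a global reduction for discrete delays, and we determine exactly how far it extends within the following class. We write $J^rx=(x,\dot x,\dots,x^{(r)})$.

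\begin{problem}
\textit{Let $n,m\ge1$ and $0\le k,r\le n-1$ be integers, and let $\gamma\in\R$, $0<\tau_1<\dots<\tau_p=\tau$ and $0\le\sigma\le\tau$. Find $x\in H^n([a-\tau,b];\R^m)$ and $z$ such that}
\[
z(b)\longrightarrow\mathrm{extr},\qquad \dot z(t)=\ell[x](t)-\gamma z(t),\quad t\in[a,b],
\]
\textit{where $z(a)$ and $x|_{[a-\tau,a]}$ are prescribed and}
\[
\ell[x](t)=\tfrac12|x^{(n)}(t)|^2+\sum_{j=1}^p x^{(k)}(t)\cdot B_jx^{(k)}(t-\tau_j)
+V\bigl(t,J^rx(t),J^rx(t-\sigma)\bigr).
\]
\textit{The standing hypotheses are:}
\begin{itemize}
\item[i.] \textit{the real $m\times m$ matrices $B_1,\dots,B_p$ are simultaneously diagonalizable over $\C$, and $B_p$ is invertible;}
\item[ii.] \textit{$V(t,w)$, its gradient $\nabla V$ and its Hessian $\nabla^2V$ with respect to $w$ are continuous on $\R\times\R^{2m(r+1)}$, and $\nabla V(t,0)$ and $\nabla^2V(t,w)$ are bounded.}
\end{itemize}
\end{problem}

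The answer is governed by the inequality
\begin{equation}
\label{S}\tag{S}
r+(n-k)\frac{\sigma}{\tau}<n-\frac12 .
\end{equation}
It always holds if $\sigma=0$. For $n=1$ it means $\sigma<\tau/2$, and for $\sigma=\tau$ it means $r<k$.

Suppose that \eqref{S} holds. We prove that the extremals on the real line that grow more slowly than a suitable exponential rate are exactly the trajectories of an ordinary differential equation (Theorem~\ref{thm:red}). The rate can be taken arbitrarily large, and all bounded extremals are included. On a finite horizon, every extremizer follows one of these trajectories up to exponentially decaying boundary layers (Theorem~\ref{thm:track}). The reduced phase space carries a canonical contact form, and for autonomous $V$ the reduced equation is a contact Hamiltonian system (Theorem~\ref{thm:contact}). In particular, travelling waves of Frenkel--Kontorova lattices, of any amplitude and any given nonzero speed, obey a finite-dimensional Hamiltonian system (Corollary~\ref{cor:lattice}).

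Suppose that \eqref{S} fails, possibly with equality. We then construct a smooth, time-dependent, quadratic $V$, with $m=4$ and $\gamma=0$, for which there are infinitely many linearly independent bounded extremals (Theorem~\ref{thm:sharp}).

The positive result comes from the delay itself. The delayed coupling bends the characteristic roots away from the imaginary axis. At frequency $\omega$ their real parts leave gaps of width about $1/\omega$. These gaps shrink, but the symbol of the equation has size $\omega^{2n}$, so they absorb every perturbation of size $o(\omega^{2n-1})$. Once this is established, we use the Lyapunov--Perron method in weighted $L^2$ spaces, as in \cite{Miklavcic}; compare the frequency conditions of \cite{Anikushin} and Mielke's essential manifolds for elliptic problems in a strip \cite{Mielke}. Our two-form is the analogue of the one in \cite{BS}, and we prove its nondegeneracy with an idea of Peierls \cite{Peierls}. The counterexample starts from the mode-switching device of \cite{EKZ,Meshkov}, which produces one rapidly decaying solution. To produce infinitely many solutions, we combine it with a gluing argument based on the transversality property of \cite{CdV}.

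Section~\ref{sec:prelim} fixes the notation and collects elementary facts about equations with constant coefficients. Section~\ref{sec:main} contains the reduction, the contact structure with its Noether theorem, and the proof of sharpness. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $\ell'_x(y)(t)$ and $\ell''_x(y_1,y_2)(t)$ denote the first and second variations of $\ell[x](t)$. Since $\frac{d}{dt}(e^{\gamma t}z)=e^{\gamma t}\ell[x]$, every extremizer of problem $\mathbf{(H)}$ satisfies
\begin{equation}
\label{weak}
\int e^{\gamma t}\,\ell'_x(\varphi)\,dt=0
\end{equation}
for all $\varphi\in C_c^\infty((a,b-\tau);\R^m)$. For a single delay, this is the weak form of the first Euler--Lagrange equation of \cite{SMT}.

\begin{definition}[Extremal]
An \emph{extremal} is a function $x\in H^n_{\rm loc}(\R;\R^m)$ that satisfies \eqref{weak} for all $\varphi\in C_c^\infty(\R;\R^m)$. It is \emph{bounded} if $J^{n-1}x$ is bounded on $\R$.
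\end{definition}

We identify $x$ with $u=e^{\gamma t/2}x$. Put $D=d/dt$, $q(\zeta)=\gamma^2/4-\zeta^2$ and
\begin{gather*}
\Delta(\zeta)=q(\zeta)^nI+q(\zeta)^k\sum_{j=1}^pe^{\gamma\tau_j/2}\bigl(B_je^{-\zeta\tau_j}+B_j^\top e^{\zeta\tau_j}\bigr),\\
Tu(t)=\Bigl(\bigl((D-\tfrac\gamma2)^ju(t+\tfrac\sigma2)\bigr)_{j=0}^r,\ \bigl((D-\tfrac\gamma2)^ju(t-\tfrac\sigma2)\bigr)_{j=0}^r\Bigr),\\
U(t,w_1,w_2)=e^{\gamma(t+\sigma/2)}\,V\bigl(t+\tfrac\sigma2,\ e^{-\gamma(t+\sigma/2)/2}w_1,\ e^{-\gamma(t-\sigma/2)/2}w_2\bigr).
\end{gather*}
We write $T(\zeta)$ for the symbol of $T$. The formal adjoint $T^*$ has symbol $T(-\zeta)^\top$. Equation \eqref{weak} becomes
\begin{equation}
\label{EL}
\mathcal E(u):=\Delta(D)u+T^*\nabla U(t,Tu)=0 .
\end{equation}
By hypothesis ii, there is $\kappa>0$ such that $\|\nabla^2U\|\le\kappa$ and $|\nabla U(t,0)|\le\kappa e^{\gamma t/2}$. The same $\kappa$ serves for all time translates of $V$. Since $\Delta(-\zeta)=\Delta(\zeta)^\top$, the \emph{Jacobi operator}
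\[
\mathcal J_uv=\Delta(D)v+T^*\nabla^2U(t,Tu)\,Tv
\]
is formally symmetric.

For $\lambda,s\in\R$, let $H^s_\lambda=e^{\lambda t}H^s(\R)$, with norm $\|e^{-\lambda t}u\|_{H^s}$, and let $L^2_\lambda=H^0_\lambda$. The $L^2$ pairing $\langle\cdot,\cdot\rangle$ puts $H^s_\lambda$ and $H^{-s}_{-\lambda}$ in duality. For $\lambda>0$ we also use the Hilbert spaces
\[
Y_\lambda=\{g:\ e^{-\lambda|t|}g\in L^2\},\qquad X_\lambda=\{u:\ u,\dot u,\dots,u^{(n)}\in Y_\lambda\}.
\]
Note that $\|g\|_{Y_\lambda}\le\|g\|_{L^2_{\pm\lambda}}$. A \emph{step} is a smooth function $\chi$ that equals $1$ near $-\infty$ and $0$ near $+\infty$. A real number $\lambda$ is \emph{regular} if $\det\Delta$ has no zero on the line $\re\zeta=\lambda$; then $-\lambda$ is regular too.

\begin{lemma}[Constant coefficients]
\label{lem:const}
Each vertical strip contains finitely many zeros of $\det\Delta$. For regular $\lambda$, the operator $\Delta(D):H^{s+2n}_\lambda\to H^s_\lambda$ has a bounded inverse $G_\lambda$. If $\lambda_1<\lambda_2$ are regular and $f\in H^{-n}$ has compact support, then
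\begin{equation}
\label{res}
(G_{\lambda_2}-G_{\lambda_1})f(t)=\sum_{\lambda_1<\re\zeta<\lambda_2}\Res\ e^{\zeta t}\Delta(\zeta)^{-1}\hat f(\zeta),
\qquad \hat f(\zeta)=\int e^{-\zeta t}f\,dt .
\end{equation}
For regular $\lambda>0$, the space $E_\lambda=\{h\in X_\lambda:\Delta(D)h=0\}$ has finite dimension and consists of exponential polynomials. All of this remains true if a constant multiple of $I$ is added to $\Delta$.
\end{lemma}

\begin{proof}
In a vertical strip, $\Delta=q^n(I+O(|\zeta|^{-2}))$ as $|\zeta|\to\infty$. After conjugation by $e^{\lambda t}$, the operator $\Delta(D)$ is the Fourier multiplier $\Delta(\lambda+i\,\cdot)$. This gives the first two assertions, and \eqref{res} follows by shifting the line of integration. If $h\in E_\lambda$ and $\chi$ is a step, then $f=\Delta(D)((1-\chi)h)=-\Delta(D)(\chi h)$ has compact support. Hence $h=(G_\lambda-G_{-\lambda})f$, and \eqref{res} applies.
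\end{proof}

We denote by $\mathcal M_\lambda$ the set of extremals with $u\in X_\lambda$.

\begin{lemma}
\label{lem:bounded}
If $\lambda>|\gamma|/2$, then $\mathcal M_\lambda$ contains every bounded extremal.
\end{lemma}

\begin{proof}
For a bounded extremal, \eqref{weak} has the form $D^nx^{(n)}=\sum_{j\le n}D^jf_j$ with bounded $f_j$. On each unit interval, $x^{(n)}$ is therefore the sum of a uniformly bounded function and a polynomial of degree less than $n$. These polynomials have uniformly bounded primitives, because $x^{(n-1)}$ is bounded. Thus $x^{(n)}$ is bounded, and $u\in X_\lambda$.
\end{proof}

\section{Main results}
\label{sec:main}

Throughout, $d=2(n-k)$. Thus $d\ge2$, and \eqref{S} reads
\[
2r+d\sigma/\tau<2n-1 .
\]

\subsection{Reduction to a non-delayed system}

We start with the estimate on which the reduction rests.

\begin{lemma}[Gap estimate]
\label{lem:gap}
There are a constant $C$ and a sequence of regular numbers $\lambda\to\infty$ such that, with $\omega=e^{\lambda\tau/d}$,
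\begin{equation}
\label{gap}
\|\Delta(\zeta)^{-1}\|\le C\,\frac{\min(|\zeta|,\omega)}{|\zeta|^{2k}\max(|\zeta|,\omega)^d},\qquad \re\zeta=\pm\lambda .
\end{equation}
If \eqref{S} holds, the norm of $TG_{\pm\lambda}T^*$ on $L^2_{\pm\lambda}$ tends to zero along this sequence.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $\re\zeta>0$. There $\Delta=q^k(M+O(1))$, where
\[
M(\zeta)=q^{n-k}I+\sum_je^{\gamma\tau_j/2}B_j^\top e^{\zeta\tau_j}.
\]
By hypothesis i, a constant change of basis makes $M$ diagonal. Each diagonal entry has the form $f=q^{n-k}+\sum_j\alpha_je^{\zeta\tau_j}$ with $\alpha_p\ne0$.

On a half-plane $\re\zeta>\lambda_0$ we can write $f=q^{n-k}(1-e^{\vartheta})$, with $\vartheta$ holomorphic and $|\vartheta'-\tau|\le\tau/2$. Indeed, $\vartheta'\to\tau$ uniformly as $\re\zeta\to\infty$. It follows that
\begin{equation}
\label{bilip}
\tfrac\tau2|\zeta-\zeta'|\le|\vartheta(\zeta)-\vartheta(\zeta')|\le\tfrac{3\tau}2|\zeta-\zeta'| .
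\end{equation}
Hence distinct zeros of $f$ in the half-plane are at least $4\pi/(3\tau)$ apart. Also, since $\vartheta$ is an open map, the image of a disc of radius $\delta$ about $\zeta$ contains the disc of radius $\tau\delta/2$ about $\vartheta(\zeta)$.

Let $\Lambda$ be large and $\omega_0=e^{\Lambda\tau/d}$. In the strip $|\re\zeta-\Lambda|\le2$ we have $|e^\vartheta|\asymp(\omega_0/|\zeta|)^d$. The zeros of $f$ in this strip therefore satisfy $|\zeta|\le C\omega_0$, and there are at most $C\omega_0$ of them. Consequently, for some $\lambda\in[\Lambda,\Lambda+1]$, the line $\re\zeta=\lambda$ is at distance at least $c/\omega$ from the zeros of all $m$ diagonal entries. On this line $\operatorname{dist}(\vartheta,2\pi i\mathbb Z)\ge c'/\omega$, and so $|1-e^\vartheta|\ge c''/\omega$.

We use this bound where $\frac12\le|e^\vartheta|\le2$, which forces $|\zeta|\asymp\omega$. Elsewhere we use $|1-e^\vartheta|\ge\frac12\max(1,|e^\vartheta|)$. In both cases
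\[
|f(\zeta)|\ge c\,\frac{\max(|\zeta|,\omega)^d}{\min(|\zeta|,\omega)}\ge c\,\omega .
\]
For large $\lambda$, a Neumann series absorbs the term $O(1)$, and \eqref{gap} follows.

On both lines $\|T(\zeta)\|\le C|\zeta|^re^{\lambda\sigma/2}$. By Plancherel's theorem, the norm of $TG_{\pm\lambda}T^*$ is at most the supremum of $C|\zeta|^{2r}\omega^{d\sigma/\tau}\|\Delta(\zeta)^{-1}\|$. Put $\varepsilon=2n-1-2r-d\sigma/\tau$, which is positive by \eqref{S}. For $|\zeta|\ge\omega$ this quantity is $O(\omega^{-\varepsilon})$. For $\lambda\le|\zeta|\le\omega$ it is at most
\[
C|\zeta|^{2r-2k+1}\omega^{-d(1-\sigma/\tau)},
\]
which is $O(\omega^{-\varepsilon})$ if $r\ge k$ and $O(1/\lambda)$ if $r<k$.
\end{proof}

\begin{definition}[Admissible rate]
A regular number $\lambda>|\gamma|/2$ is \emph{admissible} if the operators $TG_{\pm\lambda}T^*$ have norm at most $1/(4\kappa)$ on $L^2_{\pm\lambda}$.
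\end{definition}

By Lemma~\ref{lem:gap}, condition \eqref{S} guarantees arbitrarily large admissible rates, however large $\kappa$ and $\tau$ may be.

\begin{lemma}
\label{lem:solve}
Let $\lambda$ be admissible. Let $\mathcal N(t,w)$ be continuous and $\kappa$-Lipschitz in $w$, with $\mathcal N(t,0)=0$. For every $f\in H^{-n}_{\pm\lambda}$, the equation $\Delta(D)v+T^*\mathcal N(t,Tv)=f$ has a solution with $\|v\|_{H^n_{\pm\lambda}}\le C\|f\|_{H^{-n}_{\pm\lambda}}$. The constant $C$ does not depend on $\mathcal N$ or $f$.
\end{lemma}

\begin{proof}
Write $G=G_{\pm\lambda}$. The map $g\mapsto\mathcal N(t,TGf-TGT^*g)$ is a $\frac14$-contraction of $L^2_{\pm\lambda}$. Its fixed point satisfies $\|g\|\le C\|f\|$. Take $v=Gf-GT^*g$.
\end{proof}

\begin{theorem}[Exact reduction]
\label{thm:red}
Assume \eqref{S}, and let $\lambda$ be admissible.
\begin{itemize}
\item[(a)] The set $\mathcal M_\lambda$ is the image of a bi-Lipschitz $C^1$ embedding $\Phi$ of the finite-dimensional space $E_\lambda$ into $X_\lambda$. Its tangent space at $u$ is $\{v\in X_\lambda:\mathcal J_uv=0\}$.
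\item[(b)] There are continuous maps $F$, $\Psi$ and $\ell_0$ on $\R\times E_\lambda$, of class $C^1$ in the second variable and with $F$ globally Lipschitz in that variable, such that the formula $x(t)=\Psi(t,\xi(t))$ defines a bijection from the set of all solutions of
\begin{equation}
\label{ode}
\dot\xi=F(t,\xi)
\end{equation}
onto $\mathcal M_\lambda$. The equation for the action becomes $\dot z=\ell_0(t,\xi)-\gamma z$. If $V$ does not depend on $t$, neither do $F$, $\Psi$ and $\ell_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $s\in\R$ and $g\in Y_\lambda$, define
\[
\mathcal K_sg=G_\lambda T^*(1_{t>s}\,g)+G_{-\lambda}T^*(1_{t<s}\,g),\qquad \mathcal K=\mathcal K_0 .
\]
Then $\mathcal K:Y_\lambda\to X_\lambda$ is bounded, $\Delta(D)\mathcal Kg=T^*g$, and $T\mathcal K$ has norm at most $1/(2\kappa)$ on $Y_\lambda$.

If $u\in X_\lambda$, then $g=\nabla U(t,Tu)$ belongs to $Y_\lambda$. The function $u$ solves \eqref{EL} if and only if $h=u+\mathcal Kg$ belongs to $E_\lambda$. Conversely, for each $h\in E_\lambda$ the equation
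\begin{equation}
\label{fix}
g=\nabla U(t,Th-T\mathcal Kg)
\end{equation}
has a unique solution $g(h)\in Y_\lambda$ by the contraction principle, and $g(h)$ is Lipschitz in $h$. Thus $\Phi(h)=h-\mathcal Kg(h)$ is a Lipschitz bijection of $E_\lambda$ onto $\mathcal M_\lambda$. Its inverse $u\mapsto u+\mathcal K\nabla U(t,Tu)$ is Lipschitz too.

Let $\mathcal B_{h,h'}$ be the operator of multiplication by the mean of $\nabla^2U(t,\cdot)$ over the segment from $T\Phi(h)(t)$ to $T\Phi(h')(t)$. By \eqref{fix},
\[
g(h')-g(h)=(1+\mathcal B_{h,h'}T\mathcal K)^{-1}\mathcal B_{h,h'}T(h'-h).
\]
Since $r<n$, convergence of $u$ in $X_\lambda$ implies locally uniform convergence of $Tu$. By dominated convergence, $\mathcal B_{h,h'}$ is strongly continuous in $(h,h')$. So is the Neumann series for the inverse above. For operators defined on the finite-dimensional space $E_\lambda$, strong continuity is norm continuity. Hence $g$ and $\Phi$ are of class $C^1$.

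The resulting formula for $\Phi'(h)$ is the parametrization just constructed, applied to the linear equation $\mathcal J_uv=0$. This identifies the tangent space. We also note that $\mathcal K$ maps $Y_\lambda$ continuously into $H^{2n-r}_{\rm loc}\subset H^{n+1}_{\rm loc}$. So $\Phi$ is a $C^1$ map into $C^n(I)$ for every compact interval $I$.

(b) Let $U_s$ and $\Phi_s$ be the objects associated with the translated potential $V(\cdot+s,\cdot)$. The maps $\Phi_s$ are Lipschitz uniformly in $s$. They are continuous in $s$, because the right-hand side of \eqref{fix} is, by dominated convergence.

Write $S_sf=f(\cdot+s)$. Given an extremal $x$ in $\mathcal M_\lambda$, with associated functions $u$ and $g$, the translate $S_sx$ is an extremal of the translated problem. Its associated functions are $e^{-\gamma s/2}S_su$ and $e^{-\gamma s/2}S_sg$. Its coordinate in $E_\lambda$ is therefore
\[
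\xi(s)=e^{-\gamma s/2}S_s(u+\mathcal K_sg),\qquad \Phi_s(\xi(s))=e^{-\gamma s/2}S_su .
\]
Define a linear map $\mathsf C:\R^{2m(r+1)}\to E_\lambda$ by
\[
(\mathsf Cw)(t)=-\sum_{|\re\zeta|<\lambda}\Res\ e^{\zeta t}\Delta(\zeta)^{-1}T(-\zeta)^\top w .
\]
Formula \eqref{res} gives $\mathcal K_sg-\mathcal K_0g=\int_0^sS_{-\theta}\,\mathsf Cg(\theta)\,d\theta$. Since $g$ is continuous, $\xi$ is of class $C^1$ and
\[
\dot\xi(s)=(D-\tfrac\gamma2)\xi(s)+e^{-\gamma s/2}\,\mathsf Cg(s),
\]
where $D$ acts as a linear map of $E_\lambda$. This is \eqref{ode} with
\[
F(s,\xi)=(D-\tfrac\gamma2)\xi+\mathsf C\,\nabla U_s\bigl(0,(T\Phi_s(\xi))(0)\bigr).
\]
Moreover $x(s)=\Phi_s(\xi(s))(0)$, which defines $\Psi$. The number $\ell[x](s)$ is a function of $s$ and of finitely many values of $J^n\Phi_s(\xi(s))$, which defines $\ell_0$.

By (a), $x\mapsto\xi(0)$ is a bijection of $\mathcal M_\lambda$ onto $E_\lambda$. Since solutions of \eqref{ode} are determined by their initial values, each of them arises from exactly one extremal. If $V$ is autonomous, then $U_s$ and $\Phi_s$ do not depend on $s$.
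\end{proof}

\begin{remark}
\label{rem:cut}
If $V$ is an arbitrary autonomous $C^2$ function, we can multiply it by a cut-off without changing the extremals with $\sup|J^{n-1}x|\le R$. Under \eqref{S}, these extremals are therefore trajectories of a system \eqref{ode} whose dimension depends on $R$.
\end{remark}

The same system \eqref{ode} describes problem $\mathbf{(H)}$ on all long horizons.

\begin{theorem}[Reduction uniform in the horizon]
\label{thm:track}
Assume \eqref{S}, let $\lambda$ be admissible, and put $\mu=\lambda-|\gamma|/2$. Let $b-a\ge3\tau$, and let $x$ be an extremizer of problem $\mathbf{(H)}$ whose $H^n$ norms on $[a-\tau,a+2\tau]$ and on $[b-3\tau,b]$ are at most $R$. Then there is an extremal $\tilde x$ in $\mathcal M_\lambda$ such that
\[
|J^{n-1}(x-\tilde x)(t)|\le C(1+R)\bigl(e^{-\mu(t-a)}+e^{-\mu(b-t)}\bigr),\qquad t\in[a,b],
\]
where $C$ does not depend on $a$, $b$, $R$ or $x$.
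\end{theorem}

\begin{proof}
Extend $x$ to a function in $H^n(\R)$ supported in $[a-\tau-1,b+1]$, with norm at most $CR$ outside $[a-\tau,b]$. The distribution $\mathcal E(u)$ vanishes on $(a,b-\tau)$. So $\mathcal E(u)=f_a+f_b$, with supports in $(-\infty,a]$ and $[b-\tau,\infty)$. These two terms involve $x$ only on $(-\infty,a+2\tau]$ and $[b-3\tau,\infty)$, respectively. Hence
\[
\|f_a\|_{H^{-n}_{-\lambda}}\le C(1+R)e^{(\gamma/2+\lambda)a},\qquad
\|f_b\|_{H^{-n}_{\lambda}}\le C(1+R)e^{(\gamma/2-\lambda)b}.
\]
Apply Lemma~\ref{lem:solve} with $\mathcal N(t,w)=\nabla U(t,Tu+w)-\nabla U(t,Tu)$ and right-hand side $-f_a$. It gives $v_a\in H^n_{-\lambda}$ with $\mathcal E(u+v_a)=f_b$. A second application gives $v_b\in H^n_\lambda$ with $\mathcal E(u+v_a+v_b)=0$. Put $\tilde x=e^{-\gamma t/2}(u+v_a+v_b)$. The estimate follows from the bounds of the lemma and the Sobolev inequality.
\end{proof}

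\subsection{Contact structure and Noether's theorem}

In this subsection \eqref{S} holds and $\lambda$ is admissible. Let $\mathcal P$ be the set of pairs $(x,z)$ with $x$ in $\mathcal M_\lambda$ and $\dot z=\ell[x]-\gamma z$ on $\R$. It has global coordinates $(\xi(0),z(0))\in E_\lambda\times\R$. We write $\partial_z$ for the last coordinate vector field.

For a step $\chi$, define a function $Z$ and one-forms $\Theta$ and $\eta$ by
\begin{equation}
\label{eta}
\begin{gathered}
Z=-\int\dot\chi\,e^{\gamma t}z\,dt,\qquad
\Theta_x(y)=\int e^{\gamma t}\bigl(\chi\,\ell'_x(y)-\ell'_x(\chi y)\bigr)dt,\\
\eta=dZ-\Theta .
\end{gathered}
\end{equation}
The integrands have compact support. For a large compact interval $I$, these formulas define $C^1$ forms on $H^n(I)\times C(I)$. We pull them back to $\mathcal P$ by the restriction map, which is of class $C^1$. Thus $\eta$ and $d\eta$ are continuous forms on $\mathcal P$, and they satisfy Stokes' formula on $C^1$ singular squares. This is the sense in which the exterior derivative is understood.

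\begin{theorem}[Contact Hamiltonian form of the delayed problem]
\label{thm:contact}
The form $\eta$ on $\mathcal P$ does not depend on $\chi$. The form $\Omega=d\Theta$ is nondegenerate at every point of $\mathcal M_\lambda$. Hence $\dim\mathcal M_\lambda$ is an even number $2N$, and $\eta\wedge(d\eta)^N$ vanishes nowhere.

If $V$ is autonomous, let $\phi_s(x,z)=(S_sx,S_sz)$, let $\Gamma$ be the generator of this flow, and put $\mathcal H=-\eta(\Gamma)$. Then $\mathcal H$ is of class $C^1$ and
\begin{equation}
\label{ham}
\phi_s^*\eta=e^{-\gamma s}\eta,\qquad \iota_\Gamma d\eta=d\mathcal H-\gamma\eta,\qquad \mathcal H\circ\phi_s=e^{-\gamma s}\mathcal H .
\end{equation}
If, in addition, $\gamma=0$, then \eqref{ode} is a Hamiltonian system on $(\R^{2N},\Omega)$.
\end{theorem}

\begin{proof}
Add a function $\theta\in C_c^\infty$ to $\chi$. Integration by parts shows that $Z$ changes by $\int\theta e^{\gamma t}\ell[x]\,dt$. By \eqref{weak} with $\varphi=\theta y$, the number $\Theta_x(y)$ changes by $\int\theta e^{\gamma t}\ell'_x(y)\,dt$. So $\eta$ does not change.

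Differentiating \eqref{eta}, we find
\[
\Omega(y_1,y_2)=\int e^{\gamma t}\bigl(\ell''_x(\chi y_1,y_2)-\ell''_x(y_1,\chi y_2)\bigr)dt .
\]
Let $v_i=e^{\gamma t/2}y_i$ be tangent to $\mathcal M_\lambda$ at $u$, and write $\mathcal J=\mathcal J_u$. The distribution $\mathcal J(\chi v_1)=-\mathcal J((1-\chi)v_1)$ has compact support. We claim that
\[
\Omega(y_1,y_2)=\langle\mathcal J(\chi v_1),v_2\rangle .
\]
Neither side changes if $y_2$ is cut off outside a large interval. After this is done, the first term of $\Omega$ integrates to the right-hand side, and the second integrates to $\langle\mathcal Jv_1,\chi v_2\rangle=0$. The claim follows.

Let $\varphi\in C_c^\infty(\R;\R^m)$. By Lemma~\ref{lem:solve}, there are $v_\pm\in H^n_{\pm\lambda}$ with $\mathcal Jv_\pm=\varphi$. By Theorem~\ref{thm:red}(a), $v_2=v_+-v_-$ is a tangent vector. Since $\chi v_1\in H^n_{-\lambda}$ and $(1-\chi)v_1\in H^n_\lambda$, the symmetry of $\mathcal J$ gives
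\[
\Omega(y_1,y_2)=\langle\mathcal J(\chi v_1),v_+\rangle+\langle\mathcal J((1-\chi)v_1),v_-\rangle=\langle v_1,\varphi\rangle .
\]
As $\varphi$ is arbitrary, $\Omega$ is nondegenerate. The vector $\partial_z$ is the variation $y=0$, $\delta z=e^{-\gamma t}$. Thus $\eta(\partial_z)=1$, and $\partial_z$ spans the kernel of $d\eta=-\Omega$. This is the contact condition.

Now let $V$ be autonomous. By Theorem~\ref{thm:red}(b), $\Gamma$ is a $C^1$ vector field. A change of variable in \eqref{eta} shows that $\phi_s^*\eta$ is $e^{-\gamma s}$ times the form defined by the step $\chi(\cdot-s)$. This proves the first identity in \eqref{ham}. The third follows because the flow preserves $\Gamma$.

For the second identity, take a $C^1$ path $c:[0,1]\to\mathcal P$. Apply Stokes' formula to the square $(s,\theta)\mapsto\phi_s(c(\theta))$, $0\le s\le\delta$, divide by $\delta$, and let $\delta\to0$. We obtain
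\[
\mathcal H(c(1))-\mathcal H(c(0))=\int_c(\iota_\Gamma d\eta+\gamma\eta).
\]
The integrand is continuous, so $\mathcal H$ is of class $C^1$ and has the stated differential. Evaluation on $\partial_z$ gives $\partial_z\mathcal H=\gamma$. If $\gamma=0$, then $\mathcal H$ is a function on $\mathcal M_\lambda$ and $\iota_\Gamma\Omega=-d\mathcal H$.
\end{proof}

The correspondence between symmetries and conservation laws in contact mechanics now applies to the delayed problem, in both directions.

\begin{corollary}[Noether's theorem and its converse; cf.\ \cite{dLL}]
Let $V$ be autonomous. If $Y$ is a vector field on $\mathcal P$ invariant under the flow, then $Q=-\eta(Y)$ satisfies $e^{\gamma s}Q\circ\phi_s=Q$. Every $C^1$ function $Q$ with this property arises in this way from a continuous invariant vector field.
\end{corollary}

\begin{proof}
The first assertion follows from $\phi_s^*\eta=e^{-\gamma s}\eta$. Given $Q$, the contact condition shows that the equations
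\[
\eta(Y)=-Q,\qquad \iota_Yd\eta=dQ\ \text{ on }\ker\eta
\]
determine a unique continuous field $Y$. The pull-back by $\phi_s$ multiplies $\eta$ and $Q$ by the same constant. Hence $\phi_s^*Y$ solves the same equations, and $\phi_s^*Y=Y$.
\end{proof}

\begin{remark}
Let $n=p=1$ and $V=V(x)$. Letting $\chi$ tend to the indicator function of $(-\infty,0]$, we find the value of $\mathcal H$ at time $t$:
\[
\tfrac12|\dot x(t)|^2-V(x(t))-x(t)\cdot B_1x(t-\tau)+\gamma z(t)-\int_t^{t+\tau}e^{\gamma(s-t)}x(s)\cdot B_1\dot x(s-\tau)\,ds .
\]
The integral has no counterpart in the pointwise DuBois--Reymond expression of \cite{SMT}, which we do not use, and it cannot be omitted here; see also \cite{DKM1}. For example, take $m=1$, $\gamma=0$, $B_1=1$, $\tau=\pi/2$ and $V=-x^2/2$. Then $x=\cos t$ is an extremal, and the other terms add up to $\frac12-\cos t\sin t$.
\end{remark}

The profile of a travelling wave of speed $c\neq0$, in a lattice with harmonic interactions of finite range and on-site potential $V_0$, satisfies
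\begin{equation}
\label{wave}
c^2\ddot x(t)=\sum_{j=1}^p\alpha_j\bigl(x(t+\tau_j)-2x(t)+x(t-\tau_j)\bigr)-V_0'(x(t)),\qquad \alpha_p\ne0 .
\end{equation}
The shifts $\tau_j$ are incommensurable for most directions of propagation in a multidimensional lattice. The next result needs no restriction to small amplitudes.

\begin{corollary}[cf.\ \cite{IK}]
\label{cor:lattice}
Let $V_0\in C^2(\R)$ and $R>0$. All solutions of \eqref{wave} with $\sup|x|\le R$ are trajectories of one finite-dimensional Hamiltonian system. If $V_0''$ is bounded, as for the Frenkel--Kontorova potential $1-\cos x$, one such system contains all bounded solutions.
\end{corollary}

\begin{proof}
Take $n=1$, $k=r=0$, $\sigma=\gamma=0$, $B_j=\alpha_j/c^2$ and $V=-(V_0+x^2\sum_j\alpha_j)/c^2$. Apply Lemma~\ref{lem:bounded}, Theorems~\ref{thm:red} and~\ref{thm:contact}, and Remark~\ref{rem:cut}.
\end{proof}

We also obtain, for our class, the discreteness property that is taken as a hypothesis in \cite{HVL2}.

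\begin{corollary}[cf.\ \cite{HVL2}]
Assume \eqref{S}, let $V$ be autonomous, and let $x$ be a periodic extremal of any period $t_*$. Modulo $2\pi i/t_*$, each vertical strip contains only finitely many $\zeta$ for which the Jacobi equation has a nonzero solution of the form $e^{\zeta t}y(t)$ with $y$ of period $t_*$.
\end{corollary}

\begin{proof}
For a large admissible $\lambda$, these solutions lie in the complexified tangent space of $\mathcal M_\lambda$, which has finite dimension. Solutions with distinct multipliers $e^{\zeta t_*}$ are linearly independent.
\end{proof}

\subsection{Sharpness of the criterion}

\begin{theorem}[Infinitely many degrees of freedom]
\label{thm:sharp}
Suppose that \eqref{S} fails. Let $m=4$, $\gamma=0$, $p=1$ and $B_1=I$. There is a function $V(t,w)$, quadratic in $w$, whose coefficients are smooth and bounded together with all their derivatives, such that the extremals belonging to $H^n(\R;\R^4)$ form an infinite-dimensional vector space. These extremals are bounded.
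\end{theorem}

The proof requires some notation and three lemmas. The failure of \eqref{S} implies $r\ge k$ and $\sigma>0$. If $\sigma=\tau$, then \eqref{S} already fails for $r=k$. We may therefore assume that $r=k$ when $\sigma=\tau$.

Choose $c_0$ such that the even scalar function
\[
P(\zeta)=(-\zeta^2)^n+2(-\zeta^2)^k\cosh\zeta\tau+c_0
\]
is at least $1$ on the imaginary axis, and write $P=P(D)$. From now on, regular numbers and the operators $G_\lambda$ refer to $P$.

Let $\mathcal W(t)$ be a smooth function with values in the real symmetric matrices. For
\[
V=\tfrac12c_0|x|^2+\tfrac12\,w\cdot\mathcal W(t-\tfrac\sigma2)\,w ,
\]
equation \eqref{EL} is $(P+W)x=0$, where $W=T^*\mathcal WT$. We write $\|W\|_l$ for the $C^l$ norm of $\mathcal W$.

We call $W$ a \emph{well} if $\mathcal W$ has compact support. When $\sigma=\tau$, we also require that the block of $\mathcal W$ coupling the $k$th derivatives at the two different times have norm less than $1$. A compact interval $I$ \emph{carries} $W$ if, for every $y$, the function $Wy$ is supported in $I$ and equals $W(1_Iy)$. A well is a compact symmetric operator from $H^n$ to $H^{-n}$. So $P+W$ is Fredholm, and its range is the annihilator of its kernel. We call this kernel the \emph{kernel of the well}. It has finite dimension, and its elements belong to every $H^s$, because $W$ has order less than $2n$.

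Multiplication by a symmetric $4\times4$ matrix function is one of the operators $W$. For $f,u\in\R^4$ with $u\ne0$, we shall use the symmetric matrix
\begin{equation}
\label{corr}
c[f,u]=-\frac{fu^\top+uf^\top}{|u|^2}+\frac{(f\cdot u)\,uu^\top}{|u|^4},\qquad\text{which satisfies}\quad c[f,u]\,u=-f .
\end{equation}
We identify $\R^4$ with $\C^2$. Finally, we fix a step $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$.

The first lemma limits the rate of decay in the kernel of a given well.

\begin{lemma}
\label{lem:tail}
Let $W$ be a well with kernel $K$. There is a regular $\mu>0$ such that the map $y\mapsto(G_0-G_{-\mu})Wy$ is injective on $K$.
\end{lemma}

\begin{proof}
Every $y\in K$ equals $-G_0Wy$. So the null space of this map is contained in $K\cap L^2_{-\mu}$. These finite-dimensional spaces decrease as $\mu$ grows, and it suffices to show that their intersection is zero.

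Let $y$ belong to the intersection. By \eqref{gap}, there are arbitrarily large $\lambda$ with $|P|\ge1$ on the line $\re\zeta=-\lambda$. For these, $\|e^{\lambda t}y\|_{L^2}\le\|e^{\lambda t}Wy\|_{L^2}$. Letting $\lambda\to\infty$, we see that $y$ vanishes on a half-line $[t_0,\infty)$.

If $\sigma<\tau$, the equation reduces to $y^{(2k)}(t-\tau)=0$ for $t>t_0+\sigma$. So $y$ vanishes on $[t_0+\sigma-\tau,\infty)$. If $\sigma=\tau$, the equation reduces for $t>t_0$ to a linear homogeneous equation of order $2k$ for $y(t-\tau)$. Its leading coefficient is invertible by the definition of a well, so $y$ vanishes on $[t_0-\tau,\infty)$. In both cases, iteration gives $y=0$.
\end{proof}

The second lemma shows that no such limit holds uniformly over wells of bounded size. It is the place where the failure of \eqref{S} is used.

\begin{lemma}
\label{lem:switch}
There are constants $C_0,C_1,\dots$ with the following property. For all $\mu>0$ and $l_0\in\mathbb N$, there is a well $W'$, carried by a subinterval of $(1,\infty)$, such that:
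\begin{itemize}
\item[(a)] $\|W'\|_l\le C_l$ for $l\le l_0$;
\item[(b)] its kernel is spanned by a nowhere vanishing function $u$ with $\|u\|_{L^2}=1$;
\item[(c)] $u(t)=e^{\zeta t}\mathbf e$ for $t\le0$, where $\mathbf e\in\C^2$, $P(\zeta)=0$, $\re\zeta>\mu$ and $\im\zeta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the roots.} For large $\re\zeta$, the equation $P(\zeta)=0$ is equivalent to $e^{\vartheta(\zeta)}=1$, where
\[
\vartheta(\zeta)=\tau\zeta-d\log\zeta+i\pi(n-k+1)+O(|\zeta|^{-2}),\qquad \vartheta'(\zeta)=\tau+O(|\zeta|^{-1}).
\]
At the point $(2\pi ij+d\log j)/\tau$ we have $\vartheta=2\pi ij+O(1)$. By the statement about discs that follows \eqref{bilip}, for each large $j$ there is a root $\zeta_j$, at bounded distance from this point, with $\vartheta(\zeta_j)=2\pi ij$. Thus
\begin{equation}
\label{roots}
|\zeta_j|\asymp j,\qquad |e^{\zeta_j\tau}|\asymp j^d,\qquad \zeta_j-\zeta_{j-1}=2\pi i/\tau+O(1/j).
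\end{equation}
If $\nu\ge2\pi/\sigma$, then $\re\vartheta(\zeta_j+i\nu)\le-c/j+O(j^{-2})$. Hence, for large $j$,
\begin{equation}
\label{noroot}
P(\zeta_j+i\nu)\ne0\qquad\text{for all }\nu\ge2\pi/\sigma .
\end{equation}

\emph{Step 2: passing from root to root.} Fix a large $j_0$, and let $j_1>j_0$ satisfy $\re\zeta_{j_1}>\mu$. All bounds in Steps 2 and 3 are independent of $j_1$. Put $t_{j_0}=0$ and $t_j=t_{j-1}-j$. Let $\mathbf e_j$ be $(1,0)$ or $(0,1)$, according to the parity of $j$. Define numbers $\alpha_j$ by $\alpha_{j_0}=1$ and $\alpha_{j-1}=\alpha_je^{j\zeta_{j-1}}$, and set
\[
E_j(t)=\alpha_je^{\zeta_j(t-t_j)},\qquad \chi_j(t)=\chi\bigl((t-t_j)/j\bigr).
\]
For $j_0<j\le j_1$, define on $[t_j,t_{j-1}]$
\begin{equation}
\label{Y}
Y=E_j\,b_j,\qquad b_j=\chi_j\,\mathbf e_j+(1-\chi_j)\,e^{(\zeta_{j-1}-\zeta_j)(t-t_j)}\,\mathbf e_{j-1}.
\end{equation}
Put $Y=E_{j_1}\mathbf e_{j_1}$ for $t\le t_{j_1}$, and $Y=E_{j_0}\mathbf e_{j_0}$ for $t\ge0$. The function $Y$ is smooth. Since $j_0$ is large, \eqref{Y} remains valid within distance $\tau$ of $[t_j,t_{j-1}]$. In what follows, the symbol $O$ refers to every fixed $C^l$ norm.

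By \eqref{roots}, and because $\mathbf e_j\perp\mathbf e_{j-1}$, we have $|b_j|\asymp1$ and $b_j=O(1)$ on this enlarged interval. Therefore
\[
Y^{(s)}=\zeta_j^sE_j\,\bigl(b_j+O(1/j)\bigr),\qquad s\le2r .
\]
In particular, $Y^{(r)}$ and $v=Y^{(2r)}$ vanish nowhere.

Next, $P(D)(e^{\zeta t}\chi_j)=e^{\zeta t}(P(\zeta+D)-P(\zeta))\chi_j$ for $\zeta=\zeta_j$ or $\zeta_{j-1}$. Each term of the last factor has a coefficient of size $O(j^{2n})$, and contains either a derivative of $\chi_j$ or a difference $\chi_j(\cdot\pm\tau)-\chi_j$. Hence
\[
PY=E_j\cdot O(j^{2n-1})\quad\text{on }[t_j,t_{j-1}],
\]
while $PY=0$ outside $[t_{j_1},0]$.

Consider the complex $2\times2$ matrices
\[
A_0(t)=(-1)^{r+1}\frac{PY(t)\,v(t+\sigma)^*}{|v(t+\sigma)|^2},\qquad
A_1(t)=\frac{v(t-\sigma)\,v(t+\sigma)^*}{|v(t+\sigma)|^2}.
\]
The rapidly varying factor $E_j(t)$ cancels in both. On $[t_j,t_{j-1}]$ we obtain
\begin{equation}
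\label{A0}
A_0=O\bigl(j^{\,2n-1-2r-d\sigma/\tau}\bigr),\qquad A_1=O\bigl(j^{-2d\sigma/\tau}\bigr).
\end{equation}
On the two outer half-lines, $A_0=0$ and $A_1$ is constant. Since \eqref{S} fails, $A_0$ is bounded in every $C^l$ norm. Since $j_0$ is large, $\|A_1\|\le\frac12$ everywhere.

Define $A=0$ for $t\le t_{j_1}$, and then recursively
\[
A(t)=A_0(t)-A(t-\sigma)^*A_1(t).
\]
Then $\|A\|\le2\sup\|A_0\|$. By the Leibniz rule and induction on $l$, the function $A$ is bounded in every $C^l$ norm. If $\sigma=\tau$, the exponent of $j$ in the estimate of $A_0$ is $-1$, so we may assume that $\|A\|\le\frac12$.

The quadratic form $\int y^{(r)}(t)\cdot A(t)y^{(r)}(t+\sigma)\,dt$ has gradient
\[
W_Ay=(-1)^rD^r\bigl[A(t)y^{(r)}(t+\sigma)+A(t-\sigma)^*y^{(r)}(t-\sigma)\bigr].
\]
By construction, $A(t)v(t+\sigma)+A(t-\sigma)^*v(t-\sigma)=(-1)^{r+1}PY$. Therefore $(P+W_A)Y^{(r)}=0$ on $\R$.

\emph{Step 3: decay at $+\infty$.} Let $u$ be smooth and nowhere zero, equal to $Y^{(r)}$ for $t\le\tau$ and to $e^{-\zeta_{j_0}t}\mathbf e_{j_0}$ for $t\ge2\tau$. We choose it independently of $j_1$ on $[-\tau,\infty)$. Replace $A$ by $\chi A$. The residual $f=(P+W_{\chi A})u$ is supported in a fixed compact subinterval of $[0,\infty)$, and it is bounded in every $C^l$ norm. By \eqref{corr}, $W''=W_{\chi A}+c[f,u]$ is a well whose kernel $K$ contains $u$. Its norms $\|W''\|_l$ are bounded independently of $j_1$.

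\emph{Step 4: removing the rest of the kernel.} Put
\[
\Xi y(t)=y(t)-\frac{u(t+\sigma)\cdot y(t+\sigma)}{|u(t+\sigma)|^2}\,u(t).
\]
If $y\in K$ and $\Xi y=0$, then $y=\varphi u$ with $\varphi$ real, smooth and $\sigma$-periodic. The equation near $-\infty$ gives $P(\zeta_{j_1}+D)\varphi=0$. By \eqref{noroot}, the Fourier coefficients of $\varphi$ at positive frequencies vanish. Since $\varphi$ is real, it is constant.

As $K$ has finite dimension, there is $\theta\in C_c^\infty$ such that the null space of $\theta\,\Xi$ on $K$ is $\R u$. Let $W'=W''+\varepsilon\,\Xi^*\theta^2\,\Xi$. For small $\varepsilon>0$, this is a well, it satisfies (a), and its kernel contains $u$.

Suppose that, along a sequence $\varepsilon\to0$, the kernel also contained a unit vector $y_\varepsilon\perp u$. Since $P+W''$ is Fredholm, a subsequence would converge to a unit vector $y\in K$ with $y\perp u$. Pairing the equation for $y_\varepsilon$ with $y$ gives $\langle\theta\,\Xi y_\varepsilon,\theta\,\Xi y\rangle=0$. In the limit $\theta\,\Xi y=0$, a contradiction. A translation in time and a normalization of $u$ complete the proof.
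\end{proof}

We now add such wells one at a time. Call a well \emph{stable} if, for a basis $y_1,\dots,y_N$ of its kernel, the map
\[
c\longmapsto\bigl(\langle y_i,cy_j\rangle\bigr)_{i,j}
\]
sends the smooth, compactly supported, symmetric $4\times4$ matrix functions onto the space $\operatorname{Sym}_N$ of symmetric $N\times N$ matrices. By duality, this means that $\sum\beta_{ij}\,y_iy_j^\top\equiv0$ with $\beta\in\operatorname{Sym}_N$ implies $\beta=0$. This is the transversality property of \cite{CdV}.

\begin{lemma}
\label{lem:glue}
Let $W$ be a stable well whose kernel $K$ has dimension $N\ge1$. Take $\mu$ from Lemma~\ref{lem:tail}, and then $W'$ from Lemma~\ref{lem:switch}. Let $W'_R$ be the translate of $W'$ by $R$ to the right. Along a sequence $R\to\infty$, there are compactly supported symmetric matrix functions $c_R$, tending to zero in every $C^l$ norm, such that $W+W'_R+c_R$ is a stable well whose kernel $K_R$ has dimension $N+1$. Moreover, there are linear maps $K\to K_R$ that converge to the inclusion of $K$ into $H^n$.
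\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be an $L^2$-orthonormal basis of $K$. By stability, there is a linear family $c(\beta)$, $\beta\in\operatorname{Sym}_N$, with $\langle y_i,c(\beta)y_j\rangle=\beta_{ij}$. Put $W_\beta=W+c(\beta)$, and let $I$ be an interval that carries $W$ and every $c(\beta)$. The parameter $\beta$ ranges over a small closed ball, and all estimates are uniform in $\beta$.

Let $u$, $\zeta$ and $\mathbf e$ be as in Lemma~\ref{lem:switch}, and put $\Lambda=\re\zeta>\mu$. We take $R\in(2\pi/\im\zeta)\mathbb N$, so that $e^{-\zeta R}=e^{-\Lambda R}$ is real.

\emph{Step 1: continuing $e^{\zeta t}\mathbf e$ through the old well.} Let $E$ be the finite-dimensional space of $\R^4$-valued exponential polynomials $h$ with $Ph=0$ whose exponents have real parts in $(0,\mu)$. Consider the operator
\[
H^n\oplus E\to H^{-n},\qquad (v,h)\mapsto(P+W_\beta)(v+h).
\]
For $\beta=0$ its range is closed. A vector $y$ that annihilates the range lies in $K$ and satisfies $\langle Wy,h\rangle=0$ for all $h\in E$. Since $P$ is even, this says that $\widehat{Wy}/P$ has no pole with real part in $(-\mu,0)$. By \eqref{res} and Lemma~\ref{lem:tail}, $y=0$.

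The operator is thus onto for $\beta=0$. For small $\beta$ it has a right inverse that depends continuously on $\beta$. Applying this inverse to $-W_\beta(e^{\zeta t}\mathbf e)$, we get $\rho_\beta=v_\beta+h_\beta$ with
\[
(P+W_\beta)(e^{\zeta t}\mathbf e+\rho_\beta)=0 .
\]
By bootstrapping, $v_\beta$ is continuous in $\beta$ with values in every $H^s$. Hence $\chi(\cdot-R)\rho_\beta$ has norm $O(e^{\mu R})$ in every $H^s$, and all derivatives of $\rho_\beta$ are $O(e^{\mu t})$ for $t\ge0$.

\emph{Step 2: one exact solution.} Define
\[
u_{\beta,R}=u(\cdot-R)+e^{-\Lambda R}\chi(\cdot-R)\,\rho_\beta .
\]
Then $u_{\beta,R}-u(\cdot-R)\to0$ in every $H^s$. For large $R$, we have $u_{\beta,R}=e^{-\Lambda R}(e^{\zeta t}\mathbf e+\rho_\beta)$ on $I$, and therefore
\begin{equation}
\label{small}
u_{\beta,R}=O(e^{-\Lambda R})\quad\text{on }I .
\end{equation}
Since $W'_R$ is carried by a subinterval of $(R+1,\infty)$, we find
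\[
f:=(P+W_\beta+W'_R)u_{\beta,R}=-e^{-\Lambda R}P\bigl((1-\chi(\cdot-R))\rho_\beta\bigr).
\]
This function is supported in $[R-\tau,R+1+\tau]$, and it is $O(e^{-(\Lambda-\mu)R})$ in every $C^l$ norm. On that interval, $|u_{\beta,R}|$ is bounded below. So $c'_{\beta,R}=c[f,u_{\beta,R}]$, extended by zero, is continuous in $\beta$ and tends to zero in every $C^l$ norm. The operator
\[
\mathcal L_{\beta,R}=P+W_\beta+W'_R+c'_{\beta,R}
\]
annihilates $u_{\beta,R}$.

\emph{Step 3: restoring the old solutions.} Put $y_0=u(\cdot-R)$ and $\Pi_i=\langle y_i,\cdot\rangle\,y_i$. The operators
\[
\mathcal A_\beta=P+W_\beta+\sum_{i=1}^N\Pi_i,\qquad \mathcal A'_R=P+W'_R+\Pi_0
\]
from $H^n$ to $H^{-n}$ have uniformly bounded inverses. Each differs from $P$ by a compact operator. Let $\mathcal A_{\beta,R}=\mathcal L_{\beta,R}+\sum_{i=0}^N\Pi_i$.

Translations tend weakly to zero. So the product of a compact operator with a distant translate of another compact operator tends to zero in norm. It follows that
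\[
P^{-1}\mathcal A_{\beta,R}=(P^{-1}\mathcal A_\beta)(P^{-1}\mathcal A'_R)+o(1).
\]
Thus $\mathcal A_{\beta,R}$ has a uniformly bounded inverse for large $R$. For $i\ge1$, compactness also gives $(\mathcal A_{\beta,R}-\mathcal A_\beta)\mathcal A_\beta^{-1}y_i\to0$. Hence $\mathcal A_{\beta,R}^{-1}y_i\to\mathcal A_\beta^{-1}y_i$ in $H^n$.

Consider the symmetric matrix
\[
M_{ij}(\beta,R)=\delta_{ij}-\langle y_i,\mathcal A_{\beta,R}^{-1}y_j\rangle,\qquad 0\le i,j\le N .
\]
The map $v\mapsto(\langle y_i,v\rangle)_i$ is an isomorphism of $\ker\mathcal L_{\beta,R}$ onto $\ker M$, with inverse $\alpha\mapsto\mathcal A_{\beta,R}^{-1}\sum_j\alpha_jy_j$. Since $\mathcal A_0y_j=y_j$ for $j\ge1$, the block $M'=(M_{ij})_{i,j\ge1}$ converges uniformly to
\[
\bigl(\delta_{ij}-\langle y_i,\mathcal A_\beta^{-1}y_j\rangle\bigr)_{i,j\ge1}=\beta+O(|\beta|^2).
\]
So $\beta\mapsto\beta-M'(\beta,R)$ maps any given small ball about $0$ into itself once $R$ is large. By Brouwer's theorem, there are $\beta_R\to0$ with $M'(\beta_R,R)=0$.

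The exact solution $u_R=u_{\beta_R,R}$ provides a null vector of $M(\beta_R,R)$ whose zeroth component tends to $1$. The rows $i\ge1$ then give $M_{i0}=0$, and the zeroth row gives $M_{00}=0$. Thus $M(\beta_R,R)=0$.

Set $c_R=c(\beta_R)+c'_{\beta_R,R}$. We have shown that $\dim K_R=N+1$. The functions $y_i^R=\mathcal A_{\beta_R,R}^{-1}y_i$, $i\ge1$, lie in $K_R$ and converge to $y_i$ in $H^n$. Together with $u_R$, they form a basis of $K_R$ whose Gram matrix in $L^2$ tends to the identity.

\emph{Step 4: a lower bound at the new well.} Fix an interval $I'$ such that $I'+R$ carries $W'_R+c'_{\beta_R,R}$. We claim that, for some $\delta>0$ and all large $R$,
\begin{equation}
\label{lower}
\|v\|_{L^2(I'+R)}\ge\delta e^{-\mu R}\|v\|_{L^2},\qquad v\in K_R .
\end{equation}
Otherwise there are unit vectors $v\in K_R$, along a subsequence, with $\|v\|_{L^2(I'+R)}=o(e^{-\mu R})$. On $I'+R$ the functions $y_i^R$ tend to zero and $u_R$ does not. So the $u_R$-component of $v$ tends to zero, and we may assume that $v\to y$ in $H^n$, with $0\ne y\in K$.

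Put $f_1=W_{\beta_R}v$ and $f_2=(W'_R+c'_{\beta_R,R})v$. Then
\[
-v=(G_0-G_{-\mu})f_1+G_{-\mu}f_1+G_0f_2 .
\]
The last term is $o(e^{-\mu R})$ in $L^2$, because $\|f_2\|_{H^{-2n}}\le C\|v\|_{L^2(I'+R)}$. The middle term is $O(e^{-\mu R})$ in $L^2(I'+R)$.

By \eqref{res}, the first term lies in a fixed finite-dimensional, translation-invariant space of exponential polynomials. Their exponents have real parts greater than $-\mu'$, for some $\mu'<\mu$. This term converges to $(G_0-G_{-\mu})Wy$, which is nonzero by Lemma~\ref{lem:tail}. Its norm in $L^2(I'+R)$ is therefore at least a positive constant times $e^{-\mu'R}$. This contradiction proves \eqref{lower}.

\emph{Step 5: stability.} Any symmetric quadratic relation among the basis vectors of $K_R$ can be written as
\[
\sum_{i,j=1}^N\beta_{ij}\,y_i^R(y_j^R)^\top+v\,u_R^\top+u_R\,v^\top\equiv0,\qquad \beta\in\operatorname{Sym}_N,\quad v\in K_R .
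\]
We must show that $\beta=0$ and $v=0$. Multiply by $c(\beta)$, take the trace and integrate. By \eqref{small} and the convergence $y_i^R\to y_i$, we obtain $|\beta|\le Ce^{-\Lambda R}\|v\|_{L^2}$.

On $I'+R$, the functions $y_i^R$ are bounded, $|u_R|$ is bounded below, and $\|vu_R^\top+u_Rv^\top\|\ge|u_R||v|$. Hence
\[
\|v\|_{L^2(I'+R)}\le C|\beta|\le Ce^{-\Lambda R}\|v\|_{L^2}.
\]
Since $\Lambda>\mu$, comparison with \eqref{lower} gives $v=0$ for large $R$, and then $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $W_1$ be any well from Lemma~\ref{lem:switch}. Its kernel has dimension one, so it is stable. Given a stable well $W_N$ with kernel $K_N$ of dimension $N$, apply Lemma~\ref{lem:glue}, taking $l_0=N$ in Lemma~\ref{lem:switch}. This yields $W_{N+1}$. We choose $R$ so large that:
\begin{itemize}
\item the added well lies to the right of the point $N$ and of all earlier wells;
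\item the correction satisfies $\|c_R\|_{C^N}\le2^{-N}$;
\item the map $K_N\to K_{N+1}$ differs from the inclusion by at most $2^{-N-2}$ in the operator norm of $H^n$.
\end{itemize}

The added wells have disjoint supports. For each $l$, all but finitely many of them have norm at most $C_l$, and the corrections are summable in $C^l$. So the coefficients of $W_N$ converge, locally in every $C^l$ norm, to a smooth function $\mathcal W$ that is bounded together with all its derivatives. Let $W$ and $V$ be the corresponding operator and potential.

For $y\in K_N$, the successive images of $y$ in $K_{N+1},K_{N+2},\dots$ converge in $H^n$. The limit $y_\infty$ depends linearly on $y$ and satisfies
\[
(P+W)y_\infty=0,\qquad \|y_\infty-y\|_{H^n}\le(e^{1/4}-1)\|y\|_{H^n}.
\]
So the map $y\mapsto y_\infty$ is injective, and the kernel of $P+W$ in $H^n$ has dimension at least $N$, for every $N$. Its elements are bounded extremals, by the Sobolev inequality.
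\end{proof}

\begin{corollary}[The criterion]
Fix $n$, $k$, $r$, $\sigma$ and $\tau$. Condition \eqref{S} holds if and only if, for every problem $\mathbf{(H)}$ with these parameters, the bounded extremals lie in a finite-dimensional $C^1$ submanifold of some space $X_\lambda$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:bounded} with Theorems~\ref{thm:red} and~\ref{thm:sharp}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Within the class $\mathbf{(H)}$, one inequality between the orders and the delays decides whether a finite-dimensional reduction is always possible. When it holds, the bounded extremals lie in a contact phase space whose dimension does not depend on the horizon, however large the delays and the nonlinearity are. When it fails, even a linear Euler--Lagrange equation with smooth bounded coefficients can have infinitely many independent bounded solutions.

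Three questions are not settled here. We have assumed that the Lagrangian is linear in $z$, with a constant coefficient, and the proof does not cover friction that depends on the state or on the action. Our counterexample is time dependent and has four components, so a reduction may still exist beyond \eqref{S} for scalar problems, such as the travelling wave equation of the Fermi--Pasta--Ulam--Tsingou chain. Finally, we have proved only that the phase space is of class $C^1$, and we do not know how smooth it can be.

\end{document}
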